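# NON-CONVEX ONLINE SGD WITH DEPENDENT DATA: A SHORT PROOF OF LAST-ITERATE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under local gradient domination and loss-dependent noise, online SGD on a ϕ-mixing stream was recently shown to remain in a local region and converge to a zero-loss point with high probability. We give a short, self-contained proof that treats subsampling, mini-batch sampling, and all exponents $\beta\in[1/2,1)$ together. The quadratic upper model of the loss is convex, so it registers the barrier around the region even when a step jumps over that barrier. This observation leads to one scalar inequality for the expected loss. Summing it with three different weights gives confinement, the loss rate, and convergence of the parameters. The resulting exit probability is at most linear in the initial loss, whatever the width of the barrier. Two of the original conclusions require more than local smoothness. We prove them under the smoothness hypothesis of the original gradient growth lemma, and show by example that they fail under the local hypothesis alone.

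## 1 INTRODUCTION

Let $F(\theta)=\mathbb E_{\xi\sim\pi}[f(\theta;\xi)]$ be a non-negative loss on $\mathbb R^d$, where $\pi$ is the marginal law of a stationary data stream. Online SGD performs the updates $\theta_{t+1}=\theta_t-\eta_tG_t$, with $G_t$ computed from new observations. When the stream is dependent, these observations are correlated with $\theta_t$, and $G_t$ is conditionally biased.

Anonymous (2026), cited below as [A], studies this method when $\|\nabla F\|^2\ge\alpha F^{2\beta}$ holds in a region surrounded by a barrier of positive loss. The main result consists of four theorems, [A, Theorems 3.2, 3.3, 3.5 and 3.6], covering two sampling rules and the cases $\beta=1/2$ and $\beta>1/2$. From a small initial loss, the iterates stay in the region and converge with high probability. The loss decays geometrically in the first case, and polynomially in the cumulative step size in the second. An, Liao & Ma (2026) state these theorems with explicit thresholds for the initial loss.

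A proof has three difficulties to address. The noise is unbounded, so one step can cross the barrier. For $\beta\ge3/4$, the bounds on step lengths that follow from the expected loss are not summable. Finally, bounds in expectation have to be converted into almost sure rates for general step sizes.

We address all three with one non-negative supermartingale, a rescaling of the loss killed at the exit time $\tau$. Its mean $y_t$ satisfies

$$
y_t-y_{t+1}\ \ge\ \frac{\lambda}{\Gamma}\,\mathbb P(\tau=t+1)+c\,\eta_t\,y_t^{2\beta}+\frac{\eta_t}{4\Gamma}\big(\mathbb E\|m_t\|\big)^2. \tag{1}
$$

Here $m_t$ is the conditional mean of $G_t$ before exit, $\lambda$ is the height of the barrier, and $c,\Gamma$ are constants. Summing (1) bounds the exit probability. Dividing by $y_t^{2\beta}$ before summing gives the loss rate, and dividing by $y_t^{\beta}$ bounds the total drift. A maximal inequality then transfers the rate to sample paths.

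### 1.1 Our contributions

1. We prove the four theorems by one argument, given in full in Appendices A–C. It needs no estimate of the probability of a long jump, no time-weighted recursion, and no Robbins–Siegmund theorem. The only martingale results used are Ville's inequality and the convergence of $L^2$-bounded martingales.
2. The argument gives somewhat stronger conclusions. The exit probability is at most $\Gamma F(\theta_0)/l_0$, where $l_0$ is the barrier height and $\Gamma=1$ for $\beta=1/2$. The contraction factor improves from $1-\alpha\eta/6$ to $1-5\alpha\eta/12$.
3. We determine which conclusions hold when the gradient is Lipschitz only on the local region (Section 3.3). The main proof does not depend on this part.

### 1.2 Related work

**Local convergence and loss-dependent noise.** The closest earlier proof is that of An & Lu (2025), for unbiased noise and $\beta=1/2$. They bound each step length and then estimate separately the probabilities of landing in the barrier and of jumping over it. The thresholds of An, Liao & Ma (2026) have two corresponding terms. Lemma 2.2 below removes this distinction. Supermartingale bounds for leaving a sublevel set are classical (Kushner, 1967), and Wojtowytsch (2023) proves confinement to sublevel sets for this noise model. Such a bound does not by itself keep the parameters in a given region. Lemma 2.2 supplies that step, using a continuity argument familiar from deterministic descent methods. We did not have access to the appendices of [A] or of An, Liao & Ma (2026), so our comparisons with them rest on their main texts.

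**Rates and parameter convergence.** Weissmann et al. (2025), Song et al. (2026), and Węgrzyn (2026) obtain almost sure rates by applying the theorem of Robbins & Siegmund (1971) to time-weighted losses. Dereich & Kassing (2024) prove parameter convergence by treating drift and martingale separately, as we do. These works allow noise that does not vanish with the loss, which our argument does not cover. Dividing the decrease by a power of the loss is Łojasiewicz's method (Absil et al., 2005; Attouch & Bolte, 2009), and Driggs et al. (2020) apply it to expected values. Rescaling by a product is the device of Robbins & Siegmund. Neri et al. (2025) use Ville's inequality to pass from rates in mean to almost sure rates.

**Bias and dependent observations.** We expand the biased step by polarization, as in Ajalloeian & Stich (2020) and Li et al. (2021). The mixing coefficient is that of Agarwal & Duchi (2013), and the sampling rules were studied for convex losses by Ma et al. (2022). Our sampling lemma combines [A, Lemmas 3.1 and 3.4]. We prove it by the Hölder argument behind the covariance inequality of Ibragimov (1962).

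## 2 PRELIMINARIES

**Notations.** The loss $F:\mathbb R^d\to[0,\infty)$ is differentiable. The initial point, step sizes, and sampling schedule are deterministic. The $\sigma$-field $\mathcal F_t$ is generated by the observations used before update $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We put $T_t=\sum_{s<t}\eta_s$ and write $L$ for the constant $C_L$ of [A]. The three assumptions below are those of [A], with the same numbers.

**Assumption 2.1.** *There are non-empty compact sets $\mathcal U_0\subset\mathcal U\subset\mathcal U_1$ with $d_0=\operatorname{dist}(\mathcal U_0,\mathcal U^c)>0$ and $d_1=\operatorname{dist}(\mathcal U,\mathcal U_1^c)>0$, and constants $L,l_0,\alpha>0$ and $\beta\in[1/2,1)$, such that:*

- *(i) $\nabla F$ is $L$-Lipschitz on $\mathcal U_1$;*
- *(ii) $F\ge l_0$ on $\mathcal U\setminus\mathcal U_0$;*
- *(iii) $\|\nabla F\|^2\ge\alpha F^{2\beta}$ on $\mathcal U$.*

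Define the quadratic model

$$
Q(x,y)=F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
$$

Integrating (i) along the segment $[x,y]$ gives $F(y)\le Q(x,y)$ whenever $[x,y]\subset\mathcal U_1$. We say that a Borel set $D\subset\mathcal U_0$ has *exit cost* $\lambda\ge0$ if

$$
F(y)\mathbb 1_{y\in D}+\lambda\mathbb 1_{y\notin D}\le Q(x,y)\qquad\text{for all }x\in D,\ y\in\mathbb R^d. \tag{2}
$$

There is no restriction on the distance from $x$ to $y$.

**Lemma 2.2.** *Under Assumption 2.1, the set $D_0=\{x\in\mathcal U_0:F(x)<l_0\}$ has exit cost $l_0$.*

To follow paths whose loss reaches $l_0$ inside $\mathcal U_0$, we also use the condition

$$
\mathcal U_0\text{ has exit cost }0. \tag{G}
$$

It holds if $\nabla F$ is $L$-Lipschitz on $\mathbb R^d$, as assumed in the gradient growth lemma [A, Lemma 2.2], because then $Q(x,y)\ge F(y)\ge0$ everywhere. It also holds if $\mathcal U_1$ is convex and $d_1\ge\overline C/L$, where $\overline C=\max_{\mathcal U_1}\|\nabla F\|$. In that case $Q(x,\cdot)\ge F$ on $\mathcal U_1$, and this set contains the minimizer $x-\nabla F(x)/L$ of $Q(x,\cdot)$.

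### 2.1 Dependence of the data stream

Let $\{\xi_n\}$ be stationary with marginal law $\pi$ on a standard Borel space $\mathcal X$, and let $\mathcal H_n=\sigma(\xi_1,\dots,\xi_n)$.

**Definition 2.3.** *For $k\ge1$, let*

$$
\phi(k)=\sup\big\{2\,d_{\rm TV}\big(\mathbb P(\xi_{n+k}\in\cdot\mid E),\pi\big):\ n\ge0,\ E\in\mathcal H_n,\ \mathbb P(E)>0\big\}.
$$

*The stream is ϕ-mixing if $\phi(k)\to0$.*

### 2.2 Bias, fluctuation, and one-step descent

Write $b_t=\mathbb E_tG_t-\nabla F(\theta_t)$ and $\varepsilon_t=G_t-\mathbb E_tG_t$. Let $\Omega_t=\{\theta_0,\dots,\theta_t\in\mathcal U_0\}$ and $\Omega_\infty=\bigcap_t\Omega_t$.

**Assumption 2.4.** *For some $\sigma>0$ and deterministic $\kappa_t,v_t\ge0$, almost surely on $\Omega_t$,*

$$
\|b_t\|^2\le\sigma\kappa_t^2F(\theta_t),\qquad \mathbb E_t\|\varepsilon_t\|^2\le\sigma v_tF(\theta_t).
$$

For the sampling rules, this will follow from a condition on single observations.

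**Assumption 2.5.** *On $\mathcal U$ we have $\int\nabla f(\theta;z)\,\pi(dz)=\nabla F(\theta)$. There are $p\ge2$ and $K_p<\infty$ such that each observation $\xi_i$ used in update $t$ satisfies, almost surely on $\Omega_t$,*

$$
\Big(\mathbb E_t\|\nabla f(\theta_t;\xi_i)-\nabla F(\theta_t)\|^p+\int\|\nabla f(\theta_t;z)-\nabla F(\theta_t)\|^p\,\pi(dz)\Big)^{2/p}\le\sigma K_pF(\theta_t).
$$

As in [A], set

$$
a_t=\tfrac12\eta_t\sigma\kappa_t^2+\tfrac12L\eta_t^2\sigma v_t+L\eta_t^2\sigma\kappa_t^2 .
$$

For a set $D$ containing $\theta_0$, define

$$
\tau=\inf\{t:\theta_t\notin D\},\qquad X_t=F(\theta_t)\mathbb 1_{\tau>t},\qquad m_t=\mathbb E_t[G_t\mathbb 1_{\tau>t}].
$$

**Lemma 2.6.** *Let Assumptions 2.1 and 2.4 hold, let $0<\eta_t\le1/(4L)$, and let $D$ have exit cost $\lambda$. Then*

$$
\mathbb E_t\big[X_{t+1}+\lambda\mathbb 1_{\tau=t+1}\big]\le(1+a_t)X_t-\frac{\alpha\eta_t}{2}X_t^{2\beta}-\frac{\eta_t}{4}\|m_t\|^2. \tag{3}
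$$

The exit term and the drift term are absent from the descent bound [A, (4)]. Keeping them allows confinement and parameter convergence to be read from the same inequality as the loss rate.

## 3 LOCALIZED LAST-ITERATE CONVERGENCE

### 3.1 A general sampling rule

We consider two regimes, each with constants $c,\Gamma$ and a rate $R_t$.

**Regime I.** Here $\beta=1/2$, $\eta_t\equiv\eta$, and $\alpha\ge\sigma(9\kappa_t^2+3v_t/2)$ for all $t$. Set

$$
c=\frac{5\alpha}{12},\qquad\Gamma=1,\qquad R_t=F(\theta_0)(1-c\eta)^t.
$$

**Regime II.** Here $\beta>1/2$, $\sum_t\eta_t=\infty$, and $A=\sum_ta_t<\infty$. With $\bar a=\sup_ta_t$, set

$$
c=\frac{\alpha}{2(1+\bar a)},\qquad\Gamma=e^A,\qquad R_t=\big[F(\theta_0)^{-(2\beta-1)}+c(2\beta-1)T_t\big]^{-1/(2\beta-1)},
$$

where $R_t=0$ if $F(\theta_0)=0$.

**Proposition 3.1.** *In either regime, under the hypotheses of Lemma 2.6 and with $\theta_0\in D$:*

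- *(i) $\lambda\,\mathbb P(\tau<\infty)\le\Gamma F(\theta_0)$;*
- *(ii) $\mathbb EX_t\le\Gamma R_t$ for every $t$;*
- *(iii) almost surely on $\{\tau=\infty\}$, the iterates converge to a point $\theta_*\in\mathcal U_0$ with $F(\theta_*)=0$, and $F(\theta_t)=O(R_t^s)$ for every $s\in(0,1)$.*

### 3.2 Subsampling and mini-batch sampling

Both rules average gradients at prescribed lags after the last observation used. Given finite non-empty sets $J_t\subset\{1,2,\dots\}$, let $n_0=0$, $n_{t+1}=n_t+\max J_t$, and

$$
G_t=\frac1{|J_t|}\sum_{j\in J_t}\nabla f(\theta_t;\xi_{n_t+j}). \tag{4}
$$

Put $\psi(0)=1$ and $\psi(k)=\phi(k)^{1-1/p}$ for $k\ge1$.

**Lemma 3.2.** *For the update (4), Assumption 2.5 implies Assumption 2.4 with*

$$
\kappa_t^2=K_p\Big(\frac1{|J_t|}\sum_{j\in J_t}\psi(j)\Big)^2,\qquad v_t=\frac{K_p}{|J_t|^2}\sum_{i,j\in J_t}\psi(|i-j|). \tag{5}
$$

Subsampling is the case $J_t=\{r_t\}$, for which $\kappa_t^2=K_p\phi(r_t)^{2-2/p}$ and $v_t=K_p$. Mini-batch sampling is the case $J_t=\{1,\dots,B_t\}$, for which

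$$
\kappa_t^2=K_p\Big(\frac1{B_t}\sum_{k=1}^{B_t}\psi(k)\Big)^2,\qquad v_t=\frac{K_p}{B_t}+\frac{2K_p}{B_t^2}\sum_{k=1}^{B_t-1}(B_t-k)\psi(k).
$$

These are exactly the coefficients of [A].

**Theorem 3.3.** *Run the update (4) from $\theta_0\in\mathcal U_0$ with $0<\eta_t\le1/(4L)$, under Assumptions 2.1 and 2.5, and take $\kappa_t,v_t$ from (5). Suppose that either Regime I holds, or*

$$
\beta>\tfrac12,\qquad\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty,\qquad\sum_t\eta_t\kappa_t^2<\infty. \tag{6}
$$

*In the latter case $A<\infty$, so Regime II holds.*

*(a) Let $\delta\in(0,1)$ and $F(\theta_0)\le\delta l_0/\Gamma$. With probability at least $1-\delta$, the event $\Omega_\infty$ occurs, $\theta_t$ converges to a zero of $F$ in $\mathcal U_0$, and*

$$
\gamma^tF(\theta_t)\to0\quad\text{for all }\gamma\ge1\text{ with }\gamma\big(1-\tfrac{5\alpha\eta}{12}\big)<1,\qquad\text{if }\beta=\tfrac12, \tag{7}
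$$

$$
T_t^\gamma F(\theta_t)\to0\quad\text{for all }0<\gamma<\tfrac1{2\beta-1},\qquad\text{if }\beta>\tfrac12. \tag{8}
$$

*(b) Suppose (G) holds. Then, for every $\theta_0\in\mathcal U_0$, the limits in (a) hold almost surely on $\Omega_\infty$, and $\mathbb E[F(\theta_t)\mathbb 1_{\Omega_t}]\le\Gamma R_t$. For $\beta>1/2$ this reads*

$$
\mathbb E[F(\theta_t)\mathbb 1_{\Omega_t}]\le e^A\Big[F(\theta_0)^{-(2\beta-1)}+\frac{\alpha(2\beta-1)}{2(1+\bar a)}T_t\Big]^{-1/(2\beta-1)}. \tag{9}
$$

A fixed gap or batch size in Regime I gives [A, Theorems 3.2 and 3.5]. The range of $\gamma$ in (7) contains the range stated there, and the condition $\eta\le6/\alpha$ is not needed. Under (6) we obtain [A, Theorems 3.3 and 3.6], with the same constant in (9) and without monotonicity of $r_t$ or $B_t$.

The threshold in (a) does not involve $d_0$. For $\beta=1/2$ it allows an initial loss of order $\delta$, whereas the threshold of An, Liao & Ma (2026) is of order $\delta^2$.

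### 3.3 The role of smoothness

The theorems of [A] list only the local smoothness in Assumption 2.1. Its supporting lemmas assume more: a globally Lipschitz gradient in [A, Lemma 2.2], and the margin $d_1\ge\overline C/L$ in both [A, Lemmas 2.2 and 2.6]. Those hypotheses imply (G), so under them Theorem 3.3 contains every conclusion of the four theorems. The next statement shows what remains of part (b) without (G).

**Proposition 3.4.** *Consider the setting of Theorem 3.3 without (G).*

- *(i) The limits in (a) hold almost surely on $\Omega_\infty$ if $\beta>1/2$, or if $\beta=1/2$ and $d_1\ge\overline C/L$.*
- *(ii) If $\beta=1/2$ and the margin is dropped, the loss can fail to tend to zero on a subset of $\Omega_\infty$ of positive probability, for arbitrarily small $F(\theta_0)$.*
- *(iii) The bound (9) can fail even when the margin holds.*

Thus we use a hypothesis beyond those listed in the four theorems only for conclusions that are otherwise false.

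## 4 CONCLUSION

Convexity of the quadratic model lets the descent inequality account for every exit from the local region. With the exit and drift terms retained, the convergence theory reduces to three sums of the scalar inequality (1) and two classical martingale facts. Dependence in the data enters only through the coefficients (5). We do not address the long-run variance preconditioner of [A], for which that paper states no convergence theorem.

## REFERENCES

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

A. Agarwal and J. C. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, 59(1):573–587, 2013.

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

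J. An, X. Liao, and Z. Ma. Last-iterate convergence of non-convex online SGD with dependent data. arXiv:2612.23764, 2026.

J. An and J. Lu. Convergence of stochastic gradient descent under a local Łojasiewicz condition for deep neural networks. *Journal of Machine Learning*, 4(2):89–107, 2025.

[A] Anonymous. Non-convex online SGD with dependent data: Last-iterate convergence and temporal preconditioning. Submitted to ICLR 2027, 2026.

H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.

S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. *Journal of Machine Learning*, 3(3):245–281, 2024.

D. Driggs, J. Tang, J. Liang, M. Davies, and C.-B. Schönlieb. SPRING: A fast stochastic proximal alternating method for non-smooth non-convex optimization. arXiv:2002.12266, 2020.

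I. A. Ibragimov. Some limit theorems for stationary processes. *Theory of Probability and Its Applications*, 7(4):349–382, 1962.

H. J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

S. Ma, Z. Chen, Y. Zhou, K. Ji, and Y. Liang. Data sampling affects the complexity of online SGD over dependent data. In *UAI*, 2022.

M. Neri, N. Pischke, and T. Powell. An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation. arXiv:2504.12922, 2025.

H. Robbins and D. Siegmund. A convergence theorem for nonnegative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, 1971.

B. Song, S. Weissmann, M. Staudigl, and A. Iannelli. Biased stochastic gradient descent under local geometry, with application to data-driven LQR. arXiv:2602.18933, 2026.

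P. Węgrzyn. Convergence rate of stochastic gradient descent under Łojasiewicz conditions and polynomially controlled noise. arXiv:2610.23386, 2026.

S. Weissmann, S. Klein, W. Azizian, and L. Döring. Almost sure convergence of stochastic gradient methods under gradient domination. *Transactions on Machine Learning Research*, 2025.

S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis. *Journal of Nonlinear Science*, 33(3):45, 2023.

## A PROOFS FOR SECTION 2

**Proof of Lemma 2.2.** Let $x\in D_0$. The left side of (2) is at most $l_0$, so we may assume $Q(x,y)<l_0$. Since $Q(x,x)=F(x)<l_0$, convexity gives $Q(x,\cdot)<l_0$ on all of $[x,y]$.

Suppose this segment leaves $\mathcal U_0$. Because $d_0>0$, just after its first exit it contains a point $z\notin\mathcal U_0$ with $[x,z]\subset\mathcal U$. Then

$$
l_0\le F(z)\le Q(x,z)<l_0,
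$$

a contradiction. Hence $[x,y]\subset\mathcal U_0$, so $F(y)\le Q(x,y)<l_0$ and $y\in D_0$. This is (2). ∎

**Proof of Lemma 2.6.** Both sides of (3) vanish on $\{\tau\le t\}$. On $\{\tau>t\}\subset\Omega_t$, put $g=\nabla F(\theta_t)$. Since $b_t=m_t-g$, we have $2\langle g,m_t\rangle=\|g\|^2+\|m_t\|^2-\|b_t\|^2$. By (2), the left side of (3) is at most

$$
\begin{aligned}
\mathbb E_tQ(\theta_t,\theta_{t+1})
&=X_t-\eta_t\langle g,m_t\rangle+\tfrac{L\eta_t^2}{2}\big(\|m_t\|^2+\mathbb E_t\|\varepsilon_t\|^2\big)\\
&=X_t-\tfrac{\eta_t}2\|g\|^2-\tfrac{\eta_t}2(1-L\eta_t)\|m_t\|^2+\tfrac{\eta_t}2\|b_t\|^2+\tfrac{L\eta_t^2}2\mathbb E_t\|\varepsilon_t\|^2 .
\end{aligned}
$$

By Assumption 2.4, the last two terms add up to at most $a_tX_t$. Now use $\|g\|^2\ge\alpha X_t^{2\beta}$ and $1-L\eta_t\ge1/2$. ∎

## B PROOF OF PROPOSITION 3.1

We use two classical facts. A martingale bounded in $L^2$ converges almost surely. A non-negative supermartingale satisfies Ville's inequality, $\mathbb P(\sup_{t\ge n}Y_t>u)\le\mathbb EY_n/u$ for $u>0$.

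If $F(\theta_0)=0$, then $\nabla F(\theta_0)=0$ and Assumption 2.4 forces $\theta_t\equiv\theta_0$. We therefore assume $F(\theta_0)>0$. By (2), $\min_yQ(\theta_0,y)\ge0$, that is, $\|\nabla F(\theta_0)\|^2\le2LF(\theta_0)$. In Regime I this gives $\alpha\le2L$ and $c\eta<1$. Hence, in both regimes, $R_t$ is positive and decreases to zero.

**The scalar inequality.** In Regime I, put $Y_t=X_t$. Since $L\eta\le1/4$,

$$
a_t\le\tfrac{\eta\sigma}{12}\big(9\kappa_t^2+\tfrac32v_t\big)\le\tfrac{\alpha\eta}{12}.
$$

In Regime II, put $Y_t=X_t/P_t$ with $P_t=\prod_{s<t}(1+a_s)\in[1,\Gamma]$. Divide (3) by $P_{t+1}$, noting that $X_t^{2\beta}/P_{t+1}\ge Y_t^{2\beta}/(1+\bar a)$. In both regimes $X_t\le\Gamma Y_t$ and

$$
Y_t-\mathbb E_tY_{t+1}\ge\frac\lambda\Gamma\,\mathbb E_t\mathbb 1_{\tau=t+1}+c\eta_tY_t^{2\beta}+\frac{\eta_t}{4\Gamma}\|m_t\|^2 .
$$

Thus $Y_t$ is a non-negative supermartingale. By Jensen's inequality, $y_t=\mathbb EY_t$ satisfies (1), and $y_0=F(\theta_0)$.

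If $y_t=0$, all terms of (1) vanish from that time on. If $y_t>0$, then

$$
\frac{y_t-y_{t+1}}{y_t^{\,q}}\le\int_{y_{t+1}}^{y_t}u^{-q}\,du\qquad(q\ge0). \tag{10}
$$

**Confinement ($q=0$).** Summing (1) gives $(\lambda/\Gamma)\,\mathbb P(\tau<\infty)\le y_0$. This is (i).

**Expected loss ($q=2\beta$).** In Regime I, (1) gives $y_{t+1}\le(1-c\eta)y_t$. In Regime II, when $y_t>0$, (1) and (10) give

$$
cT_t\le\int_{y_t}^{y_0}u^{-2\beta}\,du=\frac{y_t^{-(2\beta-1)}-y_0^{-(2\beta-1)}}{2\beta-1}.
$$

In both cases $y_t\le R_t$, which proves (ii).

**Parameter convergence ($q=\beta$).** By the arithmetic–geometric mean inequality, the last two terms of (1) add up to at least $\sqrt{c/\Gamma}\,y_t^\beta\,\eta_t\mathbb E\|m_t\|$. Hence (10) gives

$$
\mathbb E\sum_t\eta_t\|m_t\|\le\sqrt{\Gamma/c}\int_0^{y_0}u^{-\beta}\,du<\infty,
$$

because $\beta<1$. Next, the martingale differences $\eta_t\varepsilon_t\mathbb 1_{\tau>t}$ have total variance at most

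$$
\sum_t\eta_t^2\sigma v_t\,\mathbb EX_t\le\frac{2\Gamma}{L}\sum_ta_ty_t .
$$

This is finite: $a_t$ is bounded and $y_t$ is summable in Regime I, and the reverse holds in Regime II. Therefore $\sum_t\eta_t(m_t+\varepsilon_t\mathbb 1_{\tau>t})$ converges almost surely. On $\{\tau=\infty\}$ its partial sums are $\theta_0-\theta_t$, so $\theta_t$ has a limit $\theta_*$ in the closed set $\mathcal U_0$.

**Almost sure rate.** Fix $s\in(0,1)$, and let $t_k$ be the first $t$ with $R_t\le2^{-k}$. By Ville's inequality,

$$
\mathbb P\Big(\sup_{t\ge t_k}Y_t>2^{-sk}\Big)\le2^{-(1-s)k}.
$$

By the Borel–Cantelli lemma, almost surely, for all large $k$ and all $t_k\le t<t_{k+1}$, we have $Y_t\le2^{-sk}\le(2R_t)^s$. Taking $s$ rational gives one exceptional null set for all $s$. On $\{\tau=\infty\}$ we conclude that $F(\theta_t)\le\Gamma Y_t=O(R_t^s)$, and then $F(\theta_*)=0$ by continuity. This proves (iii). ∎

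## C PROOFS FOR THE SAMPLING RULES

**Proof of Lemma 3.2.** Work on $\Omega_t$. Write $n=n_t$, so that $\mathcal F_t\subset\mathcal H_n$, and set

$$
h(z)=\nabla f(\theta_t;z)-\nabla F(\theta_t),\qquad h_j=h(\xi_{n+j}),\qquad w=\sigma K_pF(\theta_t).
$$

Fix $j\in J_t$ and $0\le i<j$, and let $\nu$ be the conditional law of $\xi_{n+j}$ given $\mathcal H_{n+i}$. For each Borel set $S$, the event $\{\nu(S)-\pi(S)>\phi(j-i)/2\}$ is null, since otherwise conditioning on it would contradict Definition 2.3. Letting $S$ range over a countable generating algebra gives $|\nu-\pi|(\mathcal X)\le\phi(j-i)$ almost surely.

Since $\theta_t$ is $\mathcal H_n$-measurable and $\int h\,d\pi=0$, we have $Z_{ij}:=\mathbb E[h_j\mid\mathcal H_{n+i}]=\int h\,d(\nu-\pi)$. Hölder's inequality for the measure $|\nu-\pi|\le\nu+\pi$ gives

$$
\|Z_{ij}\|^2\le\psi(j-i)^2\Big(\int\|h\|^p\,d(\nu+\pi)\Big)^{2/p}.
$$

Apply $\mathbb E_t$. Concavity of $u\mapsto u^{2/p}$ and Assumption 2.5 give $\mathbb E_t\|Z_{ij}\|^2\le\psi(j-i)^2w$, and likewise $\mathbb E_t\|h_j\|^2\le w$. By Cauchy–Schwarz,

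$$
\|\mathbb E_th_j\|=\|\mathbb E_tZ_{0j}\|\le\psi(j)\sqrt w\qquad(j\in J_t),
$$

$$
\mathbb E_t\langle h_i,h_j\rangle=\mathbb E_t\langle h_i,Z_{ij}\rangle\le\psi(j-i)\,w\qquad(i<j\text{ in }J_t).
$$

Let $\bar h$ be the average of $h_j$ over $J_t$. Then $b_t=\mathbb E_t\bar h$ and $\mathbb E_t\|\varepsilon_t\|^2\le\mathbb E_t\|\bar h\|^2$. Averaging the bounds above gives (5). ∎

**Proof of Theorem 3.3.** Lemma 3.2 provides Assumption 2.4. Since $\psi\le2$, we have $v_t\le2K_p$, and so $a_t\le\frac34\sigma\eta_t\kappa_t^2+L\sigma K_p\eta_t^2$. Thus (6) implies $A<\infty$.

For (a), we have $F(\theta_0)<l_0$. By Lemma 2.2, Proposition 3.1 applies with $D=D_0$ and $\lambda=l_0$. The event $\{\tau=\infty\}$ lies in $\Omega_\infty$ and has probability at least $1-\delta$. The limits follow from part (iii) of the proposition, on choosing $s<1$ with $\gamma(1-c\eta)^s<1$ for (7), or with $\gamma<s/(2\beta-1)$ for (8).

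For (b), apply the proposition with $D=\mathcal U_0$ and $\lambda=0$. Then $\{\tau>t\}=\Omega_t$ and $\{\tau=\infty\}=\Omega_\infty$. ∎

## D LOCAL SMOOTHNESS ALONE

This appendix proves Proposition 3.4 and is not used above. Let $M=\max_{\mathcal U_0}F$. Proposition 3.1 can be restarted at any time $n$: on $\Omega_n\cap\{\theta_n\in D\}$, its proof applies conditionally on $\mathcal F_n$.

**Proof of (i) for $\beta>1/2$.** Replace $L$ by $L'=\max\{L,\ 2M/d_0^2+2\overline C/d_0\}$, and let $x\in\mathcal U_0$. If $\|y-x\|<d_0$, then $[x,y]\subset\mathcal U$ and $Q(x,y)\ge F(y)$. Otherwise $Q(x,y)\ge M$. Hence (G) holds for $L'$. By (6), the new $a_t$ are summable, and $\eta_t\le1/(4L')$ from some time $n$ on. Restart at $n$ with $D=\mathcal U_0$, and use $T_t-T_n\sim T_t$. ∎

**Proof of (i) for $\beta=1/2$.** On $\Omega_t\cap\{F(\theta_t)>l_0/2\}$, put $g=\nabla F(\theta_t)\ne0$ and

$$
W=\eta\langle g,G_t\rangle-L\eta^2\|G_t\|^2\le\|g\|^2/(4L).
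$$

The expansion in the proof of Lemma 2.6, with $2L$ in place of $L$, gives

$$
\mathbb E_tW\ge\tfrac\eta2\|g\|^2-2a_tF(\theta_t)\ge\tfrac\eta3\|g\|^2 .
$$

Hence $W\ge\eta\|g\|^2/6$ with conditional probability at least $2L\eta/3$. In that event $W>0$, so $\eta\|G_t\|<\|g\|/L\le d_1$. The step then lies in $\mathcal U_1$ and lowers $F$ by at least $W\ge\alpha\eta l_0/12$.

Within $N=\lceil12M/(\alpha\eta l_0)\rceil$ consecutive steps of this kind, the iterates either leave $\mathcal U_0$ or reach $\{F\le l_0/2\}$ inside it. In the latter case they remain in $D_0$ with conditional probability at least $1/2$, by Proposition 3.1(i).

Let $E$ be the event that the iterates either leave $\mathcal U_0$ or eventually remain in $D_0$. We have shown that $\mathbb P(E\mid\mathcal F_n)\ge\frac12(2L\eta/3)^N$ for every $n$. By Lévy's zero–one law these conditional probabilities converge to $\mathbb 1_E$, so $\mathbb P(E)=1$. Restarting with $D=D_0$ at each time $n$ completes the proof. ∎

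**Proof of (ii) and (iii).** Identify $\mathbb R^2$ with $\mathbb C$, and let $z_k=e^{2\pi ik/200}$. Let $\mathcal U_0,\mathcal U,\mathcal U_1$ be the unions of the closed discs of radii $0.002$, $0.004$, $0.006$, respectively, centered at $0$ and at the points $z_k$. For $H\ge1$, choose a smooth $F\ge0$ which on $\mathcal U_1$ satisfies

$$
F(\theta)=\|\theta\|^2/40\ \text{ near }0,\qquad F(\theta)=H+\langle z_k-z_{k+1},\theta-z_k\rangle\ \text{ near }z_k .
$$

Points in the discs at $z_j$ and $z_k$ are at least $|z_j-z_k|/2$ apart, and their gradients differ by at most $0.032\,|z_j-z_k|$. All gradients on $\mathcal U_1$ have norm at most $0.032$. It follows that Assumption 2.1 holds with $L=1/4$, any $\beta$, and some $\alpha,l_0>0$.

Let the data be i.i.d. real variables with a symmetric law of finite variance and an atom at $19/20-2^n$ for each $n\ge1$. The variance can be made arbitrarily small. Set

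$$
f(\theta;\xi)=F(\theta)+\tfrac12\,\xi\,\chi(\theta)\|\theta\|^2,
$$

where $\chi$ is smooth, equals $1$ near the central disc, and vanishes near the others. For subsampling, Assumption 2.5 holds with $p=2$ and $\sigma K_2=80\operatorname{Var}\xi$, and $\kappa_t=0$. If $\theta_0=2^{-n}$ with $n\ge9$ and $\eta_0=1$, then $\theta_1=(19/20-\xi)\theta_0$ equals $z_0=1$ with positive probability.

For (ii), take $H=1$, $\eta_t\equiv1$, and the variance small enough for Regime I. On $\{\theta_1=z_0\}$ we have $\theta_{t+1}=z_t$ for all $t$. Thus $\Omega_\infty$ occurs, while $F(\theta_t)=1$ for all $t\ge1$.

For (iii), keep only the discs at $0$ and $z_0$, and enlarge their radii in $\mathcal U_1$ to $1/4$, with the same formulas for $F$ and $f$. Assumption 2.1 still holds with $L=1/4$, and now $\overline C/L<0.13<d_1$. Take $\beta>1/2$ and $\eta_t=1/(t+1)$, and fix $\theta_0$ and the law of the data. The right side of (9) is at most $e^AF(\theta_0)$, which does not depend on $H$. At $t=1$ the left side is at least $H\,\mathbb P(\theta_1=z_0)$. Hence (9) fails for large $H$. ∎
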